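# THE EXACT HYPOTHESIS FOR STRONG SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

For symmetric dual nondifferentiable programs over a pointed cone, the Hessian hypothesis of the strong duality theorem is replaced by a first order condition on the section $K(x_0,\cdot)$ of the kernel. No convexity is assumed. The condition makes every local primal solution dual feasible with the same value. Whenever it fails, this conclusion is false for some kernel with the same section. For an analytic section, at an interior point of the cone, the condition says that every unit vector is a limit of normalized gradients.

## 1. Introduction

Dantzig, Eisenberg and Cottle [6] and Mond [14] associated symmetric dual programs with a kernel $K(x,y)$. Chandra and Husain [4] added square roots of quadratic forms to the objectives. Their main theorem says that a primal solution at which $\nabla_{22}K$ is negative definite is also dual feasible, with the same value. Bazaraa and Goode [2] treated cone constraints, and Mond and Schechter [16] treated support functions. Second order and multiobjective versions appear in [1], [8] and [9]. In this line of work strong duality is derived from Fritz John conditions, with a definite or nonsingular Hessian. For convex-concave kernels, Stoer [18] and Mangasarian and Ponstein [12] used minimax theory and did without second derivatives. We know of no necessary and sufficient replacement for the Hessian hypothesis.

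In this paper we give one. We assume that the cone defining the primal constraint is pointed, as the orthant in [4] is, and that the mixed second derivatives of $K$ are continuous. Theorem 2 proves strong duality at local solutions under a condition (T), which involves only the cones and the behaviour of $K(x_0,\cdot)$ near $y_0$. Theorem 3 shows that every hypothesis of this kind which gives the conclusion for local solutions implies (T). For global solutions we prove necessity only under an isolation or concavity assumption. This notion of exactness follows the treatment of constraint qualifications by Gould and Tolle [7].

We then make (T) explicit. Theorem 5 does so for analytic sections, at interior points of a pointed cone and at all points of a pointed polyhedral cone. Strong duality turns out to hold at some points where the Hessian vanishes and the critical point is not isolated. It even holds for a section that is topologically equivalent to a linear function.

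## 2. Notations and statement of the problems

The dual of a cone $Q$ is $Q^*=\{s: y^Ts\ge0 \text{ for all } y\in Q\}$. A closed convex cone is *pointed* if it contains no line, or equivalently if its dual has an interior point. The support function of a set $\Gamma$ is $\sigma(x|\Gamma)=\sup\{x^Tz:z\in\Gamma\}$.

Let $V\subset X\subset R^n$ and $Q\subset Y\subset R^m$ be closed convex cones. Let $\Gamma\subset R^n$ and $\Delta\subset R^m$ be nonempty compact convex sets. Let $K$ be continuously differentiable on an open set containing $X\times Y$, with partial gradients $\nabla_1K$ and $\nabla_2K$. Except in Section 6(ii), we assume that the derivative $\nabla_{21}K$ of $\nabla_2K$ with respect to $x$ exists and is continuous. In statements about local solutions, $K$ need only be defined near the point concerned.

**Primal (P):** Minimize $F(x,y,w)=K(x,y)-y^T\nabla_2K(x,y)+\sigma(x|\Gamma)$ subject to
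$$w-\nabla_2K(x,y)\in Q^*,\tag{1}$$
$$w\in\Delta,\quad x\in V,\quad y\in Y.\tag{2}$$

**Dual (D):** Maximize $G(x,y,z)=K(x,y)-x^T\nabla_1K(x,y)-\sigma(y|\Delta)$ subject to
$$z+\nabla_1K(x,y)\in V^*,\tag{3}$$
$$z\in\Gamma,\quad x\in X,\quad y\in Q.\tag{4}$$

The feasible sets are denoted by $C_P$ and $C_D$. The programs of [4] arise from $V=X=R^n_+$, $Q=Y=R^m_+$ and
$$\Gamma=\{Bz:z^TBz\le1\},\qquad \Delta=\{Cw:w^TCw\le1\},$$
where $B$ and $C$ are positive semidefinite, on taking $Bz$ and $Cw$ as variables. The choice $X=R^n$, $Y=R^m$ gives the formulation in which $y$ is free in the primal and $x$ is free in the dual.

The *section* of $K$ at $(x_0,y_0)$ is the function
$$\varphi(y)=K(x_0,y)-K(x_0,y_0)-(y-y_0)^T\nabla_2K(x_0,y_0).\tag{5}$$
Thus $\varphi(y_0)=0$ and $\nabla\varphi(y_0)=0$. When $K$ is twice differentiable, the Hessian of $\varphi$ at $y_0$ is $\nabla_{22}K(x_0,y_0)$.

**Condition (T).** For every $e\in R^m$ and every $\varepsilon>0$ there are $t\ge0$ and $y\in Y$, with $t+|y-y_0|<\varepsilon$, such that
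$$s:=te-\nabla\varphi(y)\in Q^*,\tag{6}$$
$$\varphi(y)+y^Ts<\varepsilon t.\tag{7}$$

A stationary point of the problem of maximizing the tilted function $\varphi(y)-te^Ty$ over $Q$ satisfies (6) and $y^Ts=0$. Condition (T) asks only for an approximate substitute, and only along some sequence of tilts.

## 3. Symmetric duality

We begin with the usual weak duality relation.

**THEOREM 1 (Weak duality).** *Let $K$ be convex-concave on $X\times Y$. If $(x,y,w)\in C_P$ and $(\bar x,\bar y,\bar z)\in C_D$, then $F(x,y,w)\ge G(\bar x,\bar y,\bar z)$.*

Proof. Concavity in $y$, followed by (1) and $\bar y\in Q$, gives
$$F(x,y,w)\ge K(x,\bar y)-\bar y^T\nabla_2K(x,y)+\sigma(x|\Gamma)\ge K(x,\bar y)-\sigma(\bar y|\Delta)+\sigma(x|\Gamma).$$
Convexity in $x$ and (3) show in the same way that the last expression is at least $G(\bar x,\bar y,\bar z)$. ∎

**COROLLARY 1.** *If $K$ is convex-concave, then feasible points of (P) and (D) with equal values solve their respective programs.*

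The next lemma takes the place of the Fritz John conditions.

**LEMMA 1.** *Let $(x_0,y_0,w_0)\in C_P$, and put $g_0=\nabla_1K(x_0,y_0)$ and $u_0=\nabla_2K(x_0,y_0)$. Suppose that*
$$(x-x_0)^Tg_0+\sigma(x|\Gamma)-\sigma(x_0|\Gamma)-y_0^T(u-u_0)\ge0\tag{8}$$
*for all $x\in V$ and $u\in\Delta-Q^*$. Then there is a $z_0$ with $(x_0,y_0,z_0)\in C_D$ and $F(x_0,y_0,w_0)=G(x_0,y_0,z_0)$.*

Proof. By (1), $u_0\in\Delta-Q^*$. Taking $x=x_0$ in (8) shows that $u_0$ maximizes $y_0^Tu$ over this set. Hence $y_0\in Q^{**}=Q$ and $y_0^Tu_0=\sigma(y_0|\Delta)$.

Taking $u=u_0$ shows that $x_0$ minimizes the positively homogeneous function $\theta(x)=x^Tg_0+\sigma(x|\Gamma)$ over $V$. Hence $\theta(x_0)=0$, and $\theta\ge0$ on $V$. If the compact convex set $g_0+\Gamma$ did not meet $V^*$, strict separation would give an $x\in V$ with $\theta(x)<0$. So $g_0+z_0\in V^*$ for some $z_0\in\Gamma$, and $(x_0,y_0,z_0)\in C_D$. Finally,
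$$F(x_0,y_0,w_0)=K(x_0,y_0)-\sigma(y_0|\Delta)-x_0^Tg_0=G(x_0,y_0,z_0).\qquad∎$$

**THEOREM 2 (Strong duality).** *Let $Q$ be pointed, let $(x_0,y_0,w_0)$ be a local solution of (P), and let the section of $K$ at $(x_0,y_0)$ satisfy (T). Then there is a $z_0$ such that $(x_0,y_0,z_0)\in C_D$ and*
$$F(x_0,y_0,w_0)=G(x_0,y_0,z_0).$$
*If $K$ is also convex-concave, these points are global solutions of (P) and (D).*

Proof. We verify (8). Fix $x\in V$, $w\in\Delta$ and $u\in w-Q^*$, and put $d=x-x_0$. For $0\le t\le1$ let
$$x(t)=x_0+td,\qquad w(t)=w_0+t(w-w_0),\qquad u(t)=u_0+t(u-u_0).$$
By convexity, $x(t)\in V$, $w(t)\in\Delta$ and $w(t)-u(t)\in Q^*$.

Write $A=\nabla_{21}K(x_0,y_0)$. Integration along the segment from $x_0$ to $x(t)$ gives
$$\nabla_2K(x(t),y)=u_0+\nabla\varphi(y)+tAd+t\,r(t,y),\tag{9}$$
$$K(x(t),y)=K(x_0,y_0)+(y-y_0)^Tu_0+\varphi(y)+t\,d^Tg_0+t\,r'(t,y),\tag{10}$$
where $r$ and $r'$ are continuous and vanish at $(0,y_0)$.

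Choose $q\in\operatorname{int}Q^*$ and $\delta>0$, and apply (T) to
$$e=u-u_0-Ad-\delta q.$$
We obtain $t_k\to0$, $y_k\to y_0$ and $s_k\in Q^*$ satisfying (6) and (7), with tolerances $\varepsilon_k\to0$. Put $r_k=r(t_k,y_k)$ and $r_k'=r'(t_k,y_k)$. By (6) and (9),
$$\nabla_2K(x(t_k),y_k)=u(t_k)-s_k-t_k(\delta q-r_k).\tag{11}$$
For large $k$ we have $\delta q-r_k\in Q^*$. Thus the points $(x(t_k),y_k,w(t_k))$ are feasible for (P), and they converge to $(x_0,y_0,w_0)$. Let $F_k$ be their objective values.

Local optimality, (10), (11) and (7) give, for large $k$,
$$\begin{aligned}
0&\le F_k-F(x_0,y_0,w_0)\\
&=\varphi(y_k)+y_k^Ts_k+\sigma(x(t_k)|\Gamma)-\sigma(x_0|\Gamma)\\
&\qquad+t_k\left[d^Tg_0-y_k^T(u-u_0)+y_k^T(\delta q-r_k)+r_k'\right]\\
&<t_k\left[\varepsilon_k+\sigma(x|\Gamma)-\sigma(x_0|\Gamma)+d^Tg_0-y_k^T(u-u_0)+y_k^T(\delta q-r_k)+r_k'\right].
\end{aligned}$$
The last step also uses the convexity of $\sigma(\cdot|\Gamma)$. It follows that $t_k>0$ and that the last bracket is positive. Letting $k\to\infty$ and then $\delta\to0$, we obtain (8). Lemma 1 and Corollary 1 complete the proof. ∎

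The calculation resembles Danskin's differentiation of a maximum value [5]. Here, however, $y_k$ need not be a maximizer or even a stationary point.

Interchanging the variables and replacing $K$ by $-K$ interchanges (P) and (D). Theorem 2, with its hypotheses transposed, is therefore also a converse duality theorem.

We now show that (T) cannot be weakened. For a given $\varphi$, let $(\mathrm P_\varphi)$ be the problem of minimizing
$$\Phi(y)=\varphi(y)-y^T\nabla\varphi(y)\quad\text{subject to}\quad y\in Y,\ -\nabla\varphi(y)\in Q^*.$$

**THEOREM 3 (Necessity).** *Let $\varphi$ be continuously differentiable near $y_0\in Y$, with $\varphi(y_0)=0$ and $\nabla\varphi(y_0)=0$, and suppose that (T) fails. Take $n=1$, $V=X=R_+$, $\Gamma=\{0\}$ and $\Delta=\{0\}$.*

(a) *There is a kernel $K$, differing from $\varphi$ by a polynomial and having section $\varphi$ at $(0,y_0)$, such that $(0,y_0,0)$ is a local solution of (P) but $(0,y_0,z)\notin C_D$ for every $z$.*

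(b) *Suppose also that $\varphi$ is continuously differentiable on a neighbourhood of $Y$, and that $y_0$ is an isolated point of the set of global solutions of $(\mathrm P_\varphi)$. Then (a) holds with a global solution, for a kernel differing from $\varphi$ by a $C^\infty$ function.*

Proof. (a) There are $e$ and $\varepsilon>0$ such that
$$\varphi(y)+y^Ts\ge\varepsilon t\tag{12}$$
whenever $t\ge0$, $y\in Y$, $t+|y-y_0|<\varepsilon$ and (6) holds. Put $\delta=\varepsilon/2$ and
$$K(x,y)=\varphi(y)-x\,e^T(y-y_0)-\delta x.\tag{13}$$
Choose $\rho\in(0,\varepsilon/2)$ with $\rho|e|\le\delta$. Constraint (1) says that $s=xe-\nabla\varphi(y)\in Q^*$. By (12), every feasible point with $x\le\rho$ and $|y-y_0|\le\rho$ satisfies
$$F(x,y,0)=\varphi(y)+y^Ts-x\,e^T(y-y_0)-\delta x\ge0=F(0,y_0,0).$$
On the other hand $\nabla_1K(0,y_0)=-\delta$, so (3) fails.

(b) Decrease $\rho$ so that $y_0$ is the only global solution of $(\mathrm P_\varphi)$ with $|y-y_0|\le2\rho$. Let $\chi$ be a $C^\infty$ function equal to $1$ for $|y-y_0|\le\rho$ and to $0$ for $|y-y_0|\ge2\rho$. For a constant $M\ge0$, put
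$$g(y)=-\chi(y)\left[e^T(y-y_0)+\delta\right],\qquad K(x,y)=\varphi(y)+xg(y)+Mx^2.$$
The section is still $\varphi$, and (3) still fails at $(0,y_0)$. The set $C_P$ does not depend on $M$, and
$$F(x,y,0)=\Phi(y)+x\left[g(y)-y^T\nabla g(y)\right]+Mx^2.$$

Consider a feasible point. If $|y-y_0|\ge2\rho$, then $y$ is feasible for $(\mathrm P_\varphi)$, so $F\ge\Phi(y)\ge0$.

On the shell $\rho\le|y-y_0|\le2\rho$, every feasible point of $(\mathrm P_\varphi)$ has $\Phi>0$. By compactness there is an $x_1\in(0,\rho]$, independent of $M$, such that $F>0$ at feasible points with $y$ in the shell and $x\le x_1$.

If $|y-y_0|\le\rho$ and $x\le x_1$, then $F\ge0$ by the proof of (a).

Finally, if $|y-y_0|\le2\rho$ and $x\ge x_1$, then $F\ge Mx^2-c(1+x)$ with $c$ independent of $M$. This is nonnegative when $M$ is large. ∎

For $Q=Y=R^m_+$, these counterexamples belong to the original class of [6].

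## 4. Selfduality

The argument of Mond and Cottle [15] now applies without a Hessian hypothesis.

**THEOREM 4 (Selfduality).** *Let $m=n$, $V=Q$, $X=Y$, $\Gamma=\Delta$ and $K(x,y)=-K(y,x)$. Then (P) and (D) are formally identical. If $K$ is convex-concave and the hypotheses of Theorem 2 hold, their common optimal value is zero.*

Proof. Since $\nabla_1K(y,x)=-\nabla_2K(x,y)$, we have $(x,y,w)\in C_P$ if and only if $(y,x,w)\in C_D$. Moreover $G(y,x,w)=-F(x,y,w)$. In the convex-concave case, Theorem 1 therefore gives $F\ge0$ on $C_P$ and $G\le0$ on $C_D$. By Theorem 2 the optimal values coincide. ∎

## 5. Special cases

Throughout this section $Q$ is pointed, $\varphi(y_0)=0$ and $\nabla\varphi(y_0)=0$.

**(i) Analytic sections.** We use two classical facts.

- If $\varphi$ is analytic and $\varphi(y_0)=0$, then $|\varphi(y)|\le c|y-y_0||\nabla\varphi(y)|$ near $y_0$ for some constant $c$. This is the Bochnak–Łojasiewicz inequality [3].
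- If a point lies in the closure of a semianalytic set, there is an analytic arc which passes through that point at $\tau=0$ and lies in the set for small $\tau>0$. This is the curve selection lemma [11].

**THEOREM 5.** *Let $\varphi$ be real analytic near $y_0$.*

(a) *If $y_0\in\operatorname{int}Q$, then (T) holds if and only if every unit vector of $R^m$ is the limit of $\nabla\varphi(y_k)/|\nabla\varphi(y_k)|$ for some sequence of noncritical points $y_k\to y_0$.*

(b) *If $Y=Q$ is polyhedral, then (T) is equivalent to the condition obtained from it by replacing (7) with*
$$y^Ts<\varepsilon t.\tag{14}$$

Proof. (a) There is a $c_1>0$ such that $y^Ts\ge c_1|s|$ for all $s\in Q^*$ and all $y$ near $y_0$. Apply (T) to a unit vector $e$, with $\varepsilon_k\to0$. The Bochnak–Łojasiewicz inequality gives $|\varphi(y_k)|\le o(1)(t_k+|s_k|)$. So (7) yields
$$(c_1-o(1))|s_k|<o(1)\,t_k .$$
Thus $t_k>0$ for large $k$, and $\nabla\varphi(y_k)/t_k\to e$.

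Conversely, let $e$ and $\varepsilon$ be given. Choose $q\in\operatorname{int}Q^*$ with $q\ne e$ and $y_0^Tq<\varepsilon$. Take $y_k\to y_0$ whose normalized gradients tend to $(e-q)/|e-q|$, and put $t_k=|\nabla\varphi(y_k)|/|e-q|$. Then $t_k\to0$, $s_k=t_k(q+o(1))$ and $\varphi(y_k)=o(t_k)$. Hence (6) and (7) hold for large $k$.

(b) Let $g_1,\dots,g_l$ be nonzero generators of $Q$, and write $y=\sum\lambda_ig_i$ with $\lambda\ge0$. Since $Q$ is pointed, $\lambda$ is bounded when $y$ is.

Fix $e$. Consider the triples $(\lambda,t,\varepsilon)$, with $\lambda\ge0$, $t\ge0$, $\varepsilon>0$ and $y$ near $y_0$, that satisfy (6) and (7). They form a semianalytic set. The requirement of (T) for $e$ is that its closure contain a point $(\lambda^0,0,0)$ with $\sum\lambda^0_ig_i=y_0$. The same is true with (14) in place of (7). In either case, curve selection gives an analytic arc $(\lambda,t,\varepsilon)(\tau)$ which starts at such a point and lies in the relevant set for small $\tau>0$.

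Along the arc put $\sigma_i=g_i^Ts$. Then $\sigma_i\ge0$, $\sigma_i(0)=0$ and $y^Ts=\sum\lambda_i\sigma_i$. With dots denoting derivatives in $\tau$, (6) gives
$$\frac{d}{d\tau}\left[\varphi(y)+y^Ts\right]=t\,e^T\dot y+\sum_i\lambda_i\dot\sigma_i .$$
The function $t$ is analytic, nonnegative and zero at $0$, so it is nondecreasing for small $\tau\geq 0$. The integral of the first term is therefore $O(\tau\,t(\tau))$. If $\lambda_i\sigma_i$ is not identically zero, let $\alpha\ge0$ and $\beta\ge1$ be the orders of $\lambda_i$ and $\sigma_i$ at $0$. Then
$$\int_0^\tau\lambda_i\dot\sigma_i=\left(\frac{\beta}{\alpha+\beta}+o(1)\right)\lambda_i(\tau)\sigma_i(\tau).$$
Since $\varphi(y)+y^Ts$ vanishes at $\tau=0$, there are positive constants $c_2,c_3$ such that, for small $\tau>0$,
$$c_2\,y^Ts-c_3\tau t\le\varphi(y)+y^Ts\le2\,y^Ts+c_3\tau t.$$
Along the arc, (7) thus implies (14) with tolerance $(\varepsilon+c_3\tau)/c_2$. Likewise (14) implies (7) with tolerance $2\varepsilon+c_3\tau$. Both tolerances tend to zero. ∎

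Part (b) applies to the programs of [4]. It says that (T) holds exactly when, for each $e$, the complementarity problem
$$y\ge0,\qquad te-\nabla\varphi(y)\ge0,\qquad y^T(te-\nabla\varphi(y))=0$$
can be solved near $y_0$ along some sequence $t\downarrow0$, with an error $o(t)$ in the last equation.

**(ii) Conditions on the Taylor expansion.** Let $L_0=\{\lambda(y-y_0):\lambda\ge0,\ y\in Y\}$, and let $L$ be its closure. Then $L^*=\{s\in Y^*:y_0^Ts=0\}\subset Q^*$.

**PROPOSITION 1.** (a) *Let $\varphi$ be of class $C^k$, $k\ge2$, and let its Taylor polynomial of degree $k$ at $y_0$ be a homogeneous form $p(y-y_0)$ of degree $k$. If $\nabla p(L_0)+L^*$ is dense in $R^m$, then (T) holds.*

(b) *In particular, a $C^2$ section with Hessian $H$ at $y_0$ satisfies (T) if*
$$v\in L\ \text{ and }\ Hv\in L^*\quad\text{imply}\quad v=0.\tag{15}$$
*If $Y=Q$ is polyhedral and (15) fails, then some section with Hessian $H$ violates (T).*

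Proof. (a) By density we can write $e=\nabla p(v)+s_0+q$, where $v\in L_0$, $s_0\in L^*$, $q\in\operatorname{int}Q^*$ and $y_0^Tq<\varepsilon$. For small $t>0$, the point $y=y_0+t^{1/(k-1)}v$ lies in $Y$. At this point $s=t(s_0+q+o(1))$ and $\varphi(y)=o(t)$. This gives (6) and (7).

(b) The dual of the convex cone $HL_0+L^*$ is $\{v\in L:Hv\in L^*\}$. So (15) is the density condition of (a) for $k=2$.

Now let $Y=Q$ be polyhedral, and let $v\ne0$ violate (15). Take $\varphi(y)=\frac12(y-y_0)^TH(y-y_0)$ and $e=-v$. Suppose that $y\in Q$ is near $y_0$ and that (6) holds. Then
$$v^Ts=-t|v|^2-(Hv)^T(y-y_0)\le-t|v|^2 .$$
Since $Q$ is polyhedral, $y-\frac12y_0\in Q$, and $y_0+\kappa v\in Q$ for some fixed $\kappa>0$. Therefore
$$2y^Ts\ge y_0^Ts\ge-\kappa v^Ts\ge\kappa t|v|^2 .$$
By Theorem 5(b), (T) fails. ∎

Condition (15) is a regularity condition of Robinson's type [17]. It holds when $H$ is negative definite, so Theorem 2 contains the main theorem of [4]. It also holds when $H$ is nonsingular and $Y=R^m$.

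**(iii) Maxima and concave sections.**

**PROPOSITION 2.** *If $y_0$ is a strict local maximizer of $\varphi$ on $Y$, then (T) holds. If $Y=Q$ and $\varphi$ is concave on $Q$, then (T) holds if and only if $y_0$ is the only maximizer of $\varphi$ on $Q$. When there is another maximizer, Theorem 3(a) holds with a convex-concave kernel and a global solution.*

Proof. Maximize $\varphi(y)-te^Ty$ over the intersection of $Y$ with a small closed ball about $y_0$. As $t\downarrow0$, the maximizers tend to $y_0$. For small $t$ they therefore satisfy $s\in Y^*\subset Q^*$, $y^Ts=0$ and $\varphi(y)\le0$. This proves (T).

If $\varphi$ is concave, then $y_0$ is a maximizer. Suppose that $y_1\ne y_0$ is another, and put $e=y_0-y_1$. For $y\in Q$ satisfying (6),
$$0=\varphi(y_1)\le\varphi(y)+(te-s)^T(y_1-y)\le\varphi(y)+y^Ts-te^T(y-y_1).$$
Thus $\varphi(y)+y^Ts\ge t|e|^2+te^T(y-y_0)$, which rules out (T). The same inequality shows that the kernel (13), with $\delta=|e|^2$, has $F\ge0$ throughout $C_P$. ∎

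For convex-concave kernels, the sufficiency of a unique maximizer is in substance contained in the minimax approach of [12] and [18].

**(iv) Degenerate examples.** Let $y_0\in\operatorname{int}Q$ and $d=y-y_0$.

*Monomials.* Let $\varphi=c\prod_{i=1}^m d_i^{k_i}$, where $c\neq0$, every $k_i\ge1$ and $k=\sum k_i\ge2$. Then (T) holds if and only if $k$ is even.

Indeed, suppose that $e$ has no zero entry, and put $d_i=\tau k_i/e_i$. Then $\nabla\varphi$ is a fixed nonzero multiple of $\tau^{k-1}e$. For even $k$, we choose the sign of $\tau$ and obtain $e/|e|$ as a limiting direction. The set of limiting directions is closed, so Theorem 5(a) applies. For odd $k$, the identity
$$\prod(\partial_i\varphi)^{k_i}=c\,\varphi^{k-1}\prod k_i^{k_i}$$
excludes an open orthant of directions, because some $k_i$ is odd.

For a concrete program of the form in [4], take $m=n=2$, $B=I$, $C=0$, $y_0=(1,1)$ and
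$$K=-d_1^2d_2^2+x^Td-x_1.$$
With $s=-\nabla_2K\ge0$, the primal objective equals $3d_1^2d_2^2+|x|-x_1+s_1+s_2$. So $(x,y)=(0,y_0)$ is a global solution. The Hessian there is zero, the section is not concave, and $y_0$ is not an isolated critical point. Theorem 2 nevertheless applies, with $z_0=(1,0)$.

*Condition (T) is not topological.* Let $m=2$, write $d=(a,b)$, and put
$$\varphi_\mu=b^3-3\mu a^4b+3a^6,\qquad 0\le\mu\le1.$$
Then $\partial_a\varphi_\mu=6a^3(3a^2-2\mu b)$ and $\partial_b\varphi_\mu=3(b^2-\mu a^4)$, so $d=0$ is the only critical point.

Since $\partial_b\varphi_0\ge0$, (T) fails for $\varphi_0$. Along the curve $b=a^2+\beta a^3$, however,
$$\nabla\varphi_1=6a^5(1,\beta)+O(a^6).$$
As $\beta$ and the sign of $a$ are arbitrary, (T) holds for $\varphi_1$.

Yet both functions become linear after a homeomorphic change of variables. For $\varphi_0$, use $(a,b)\mapsto(a,\varphi_0)$. To pass from $\varphi_0$ to $\varphi_1$, put $N=(a^4+b^2)^{1/2}$ and follow, with time $\mu$, the Kuo-type vector field [10]
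$$-\frac{\partial\varphi_\mu}{\partial\mu}\,\frac{(\partial_a\varphi_\mu,\ N\partial_b\varphi_\mu)}{(\partial_a\varphi_\mu)^2+N(\partial_b\varphi_\mu)^2}.$$
This field is smooth off the origin and invariant under $(a,b)\mapsto(ra,r^2b)$ for $r>0$. Hence $\log N$ has bounded derivative along its trajectories. The flow therefore extends to a homeomorphism $h$ of the plane, and by construction $\varphi_1\circ h=\varphi_0$.

## 6. Certain extensions

This section examines the two standing restrictions of Theorem 2.

**(i) Cones that are not pointed.** Theorem 3 does not use pointedness. Theorem 2 uses it only to absorb the remainder $r$ in (9). For kernels of Mehndiratta's form [13],
$$K(x,y)=f(x)+g(y)+y^TAx,$$
this remainder is zero, and the proof works with $\delta q$ replaced by $0$. The kernel (13) has this form. Within this class, (T) is therefore the exact hypothesis for local solutions for every closed convex cone $Q$. For general kernels we do not claim that (T) suffices without pointedness.

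The test in Theorem 5(a) does need pointedness. Take $Q=Y=R^2$, the remaining data of Theorem 3, and $K=\varphi_1+xb-x$. Constraint (1) becomes $\nabla_2K=0$. Note that
$$\partial_a\varphi_1=0\quad\text{implies}\quad\partial_b\varphi_1\ge0,\tag{16}$$
with equality only at $d=0$. So $(0,y_0,0)$ is the only feasible point of (P), whereas $\nabla_1K(0,y_0)=-1$.

**(ii) Kernels of class $C^1$.** The assumption on $\nabla_{21}K$ cannot simply be omitted. Take $Q=Y=R^2_+$, $y_0=(1,1)$ and the remaining data of Theorem 3. Let $\chi$ be smooth, compactly supported and equal to $1$ where $N\le1$. Put $h=\kappa b\chi(a,b)$, with $\kappa>0$ small. Then $\varphi_1+h$ has no critical point. This follows from (16) where $N\le1$, and from the smallness of $\kappa$ elsewhere.

For $x>0$, put $r=x^{2/11}$ and
$$K=\varphi_1(a,b)+r^6h(a/r,b/r^2)-x.$$
For $x\le0$, put $K=\varphi_1-x$. The middle term has $x$-derivative $O(r^{1/2})$ and $y$-gradient $O(r^4)$. Thus $K$ is of class $C^1$, its section at $(0,y_0)$ is $\varphi_1$, and $\nabla_1K(0,y_0)=-1$.

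At feasible points near $(0,y_0)$ we have $F\ge K+\frac12|\nabla_2K|$. Put $\omega=\max(r,N^{1/2})$, with $r=0$ when $x=0$. Scaling and compactness give constants $c,c'>0$ such that, for $x\geq 0$ and $\omega\le1$,
$$|\nabla_2K|\ge c\,\omega^5,\qquad K\ge-c'\omega^{11/2}.$$
Hence $F\ge0$ for small $\omega$. So $(0,y_0,0)$ is a local solution of (P) at which (3) fails, although the section satisfies (T).
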